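# Logarithmic Stability and Exponential Complexity of HJB Integro-Differential Equations with Non-Lipschitz Running Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhang proved well-posedness and stability for recursive control problems with jumps whose generators are only uniformly continuous in the Brownian and jump variables. We determine how far this theory can be made quantitative, for a concave modulus of continuity and a time-independent jump weight. For $\beta$-Hölder generators, $0<\beta<1$, we find the exact asymptotics of the worst-case $L^p$ modulus of stability of the initial value, $2\le p<\infty$. It is logarithmic. We then count the evaluations of a bounded Lipschitz terminal cost that a randomized algorithm needs to find the value function at one point within $\varepsilon$. In every fixed dimension the worst-case number is $\exp(\Theta(\varepsilon^{-(1-\beta)/\beta}))$. A single one-dimensional Black–Scholes equation with smooth time-dependent volatility and running cost $|z|^\beta$ already requires this many. For a general concave modulus, the worst-case number in fixed dimension is polynomial in $1/\varepsilon$ if and only if the modulus is log-Lipschitz.

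## 1. Introduction

The value function of a recursive control problem for a jump-diffusion in $\mathbb R^n$ is associated with the Hamilton–Jacobi–Bellman (HJB) equation

$$\partial_tu+\sup_{v\in U}\big\{\mathcal L^vu+f(t,x,u,\sigma^\top Du,\mathcal C^vu,v)\big\}=0,\qquad u(T,\cdot)=h.\tag{1.1}$$

Here $\mathcal L^v$ is the Lévy-type operator with drift $b$, diffusion coefficient $\sigma$, jump amplitude $\gamma$ and Lévy measure $\lambda$, and

$$\mathcal C^vu(t,x)=\int_E\big(u(t,x+\gamma(t,x,v,e))-u(t,x)\big)\,\ell(e)\,\lambda(de).$$

We denote the fourth and fifth arguments of $f$ by $z$ and $k$. The cost of a control is the initial value of a backward stochastic differential equation (BSDE) with jumps. Our aim is to measure the stability and the computational difficulty of this problem when $f$ is not Lipschitz in $(z,k)$.

For Lipschitz generators, the link between BSDEs with jumps and (1.1) is due to Barles, Buckdahn and Pardoux [2] and Li and Peng [3]. Brownian BSDEs with continuous or uniformly continuous generators were treated by Lepeltier and San Martin [4], Jia [5], and Ma, Fan and Song [6]. Wu and Zhang [1] joined these two lines. They allow any modulus of continuity $\varpi$ of at most linear growth, provided that $f$ is nondecreasing in $k$. Their stability result [1, Theorem 2.9(ii)] comes from the estimate

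$$\mathbb E\sup_t|Y_t-Y'_t|^2\le C\varpi^2\Big(\frac{2A}{m-A}\Big)+C(m)\,\mathbb E|\xi-\xi'|^2,\qquad m>A,$$

for terminal values $\xi,\xi'$. The best possible rate is not determined there.

On the computational side, multilevel Picard methods solve several classes of semilinear equations with Lipschitz nonlinearities at a cost polynomial in the dimension and the inverse accuracy [7–10]. Lower bounds are known for discrete-time Bellman equations, where the difficulty comes from the dimension or the horizon [11–13]. We know of no earlier lower bound caused by the modulus of continuity of a BSDE generator. A related effect is the instantaneous spreading of solutions of $u_t=\Delta u+|Du|^\beta$ for $\beta<1$; see Laurençot and Souplet [14].

We study two quantities.

- $S_p(\delta)$ is the largest change in $Y_0$ caused by a change of size $\delta$ in the terminal value, measured in $L^p$ with $2\le p<\infty$.
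- $N_n(\varepsilon)$ is the worst-case number of evaluations of a 1-Lipschitz $h:\mathbb R^n\to[0,1]$ needed to find $u(0,x_0)$ within $\varepsilon$.

Our theorems cover all non-Lipschitz concave moduli. For $\varpi(r)=r^\beta$ they give the following orders, where $\bar\beta=\beta/(1-\beta)$ and $\rho=\varepsilon^{-1/\bar\beta}$.

| Class of generators | $S_p(\delta)$ | Lower bound for $\log N_n(\varepsilon)$ |
|---|---|---|
| dependence on $z$ allowed | $(\log\frac1\delta)^{-\bar\beta/2}$ | $\min\{n\rho,\rho^2\}$ |
| independent of $z$; $\alpha$-stable $\lambda$, $1<\alpha<2$, $\ell=1\wedge\lvert e\rvert$ | $(\log\frac1\delta)^{-\bar\beta/\alpha}$ | $\min\{n\rho,\rho^\alpha\}$ |
| independent of $z$; $0<\int\ell\,d\lambda<\infty$ | $(\log\frac1\delta/\log\log\frac1\delta)^{-\bar\beta}$ | $\rho$ |

For $S_p$ we also obtain the leading constant. We prove $\log N_n(\varepsilon)\le Cn\rho$, so the last column is sharp in every fixed dimension and whenever the minimum is $n\rho$. In the last row it is sharp uniformly in $n$ for uncontrolled equations with $f=f(k)$.

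The main difficulty is the lower bound in low dimension. By comparison, $u$ depends contractively on $h$ in the supremum norm, so the hardness cannot come from small perturbations of $h$. Instead we use that, on values of size $\varepsilon$, the generator acts like a control of strength $\rho$. This control first carries the state to distance $e^{c\rho}$ and then biases about $\rho$ successive digits of its logarithm. A small reward attached to an unknown digit pattern then changes the value, although evaluations almost never detect it.

Several ingredients are borrowed. The Girsanov linearization is that of [1, 6]. The likelihood-ratio example in Section 3 follows the Neyman–Pearson principle. Steering successive digits is in the spirit of the feedback codes of Schalkwijk and Kailath [15]. Lemma 5.1 is the standard averaging argument for randomized algorithms [16], and the algorithm in Theorem 4.2 is a multilevel Picard scheme as in [7].

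Section 2 contains the assumptions and a linearization lemma. Section 3 treats stability. Sections 4 and 5 prove the upper and lower complexity bounds.

## 2. Preliminaries

Fix $T,L>0$. The filtration is the augmented one generated by a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$. The compensator of $\mu$ is $\lambda(de)dt$, where $\lambda$ is a Lévy measure on $E=\mathbb R^{d_e}\setminus\{0\}$, and $\tilde\mu$ is the compensated measure.

**Assumption 2.1.**

- (C1) $0\le\ell(e)\le L(1\wedge|e|)$ and $\int\ell^2d\lambda>0$.
- (C2) $\varpi:\mathbb R_+\to\mathbb R_+$ is continuous, concave and strictly increasing, with $\varpi(0)=0$ and $\varpi(r)/r\to\infty$ as $r\downarrow0$.

This assumption is in force throughout. A parameter $\iota\in\{0,1\}$ records whether dependence on $z$ is allowed. Unless stated otherwise, constants $c,C>0$ and the meaning of "small $\varepsilon$" depend only on $T,L,\lambda,\ell,\varpi$. In particular they do not depend on $n$ or $d$.

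Let $\mathcal G_\iota$ be the class of progressively measurable generators $g(t,y,z,k)$ that are continuous and nonincreasing in $y$, nondecreasing in $k$, and satisfy

$$|g(t,y,z,k)-g(t,y,z',k')|\le\iota\varpi(|z-z'|)+\varpi(|k-k'|).\tag{2.1}$$

We also require $\mathbb E\int_0^T\big(|g(t,0,0,0)|^2+\sup_{|y|\le r}|g(t,y,0,0)|\big)dt<\infty$ for every $r$. These are the conditions of [1, Assumption 2.6], with the monotonicity constant normalized to zero as it is there. By [1, Lemma 2.7(ii)], for every $\xi\in L^2$ the BSDE

$$-dY_t=g(t,Y_t,Z_t,k_t)\,dt-Z_t\cdot dW_t-\int_EK_t(e)\,\tilde\mu(dt,de),\qquad Y_T=\xi,\tag{2.2}$$

with $k_t=\int\ell K_t\,d\lambda$, has a unique square-integrable solution. This means that $\mathbb E[\sup_t|Y_t|^2+\int_0^T(|Z_t|^2+\|K_t\|^2_{L^2(\lambda)})dt]<\infty$. A *subsolution* is a triple with the same integrability for which the $dt$-term in (2.2) is replaced by a process $G_t\le g(t,Y_t,Z_t,k_t)$.

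For $\rho\ge0$ and small $\eta>0$ put

$$\varpi^*(\rho)=\sup_{r\ge0}\{\varpi(r)-\rho r\},\qquad \varrho(\eta)=\frac{\eta}{\varpi^{-1}(\eta)}.$$

Then $\varrho(\eta)\uparrow\infty$ as $\eta\downarrow0$, and concavity gives

$$\min\{\eta,\varrho(\eta)r\}\le\varpi(r)\le\max\{\eta,\varrho(\eta)r\},\qquad\varpi^*(\varrho(\eta))\le\eta.\tag{2.3}$$

The function $\varpi^*$ is convex and positive, and tends to zero at infinity. We also need the rates

$$I_1(\rho)=\frac{\rho^2}2,\qquad I_2(\rho)=\int_E\big[(1+\rho\ell)\log(1+\rho\ell)-\rho\ell\big]d\lambda,$$

$$\Lambda(\rho)=\iota\rho^2+\int_E\min\{\rho\ell,\rho^2\ell^2\}\,d\lambda.$$

A *$(\rho_1,\rho_2)$-tilt* is a probability $Q=\Theta_T\mathbb P$, where

$$d\Theta_t=\Theta_{t-}\Big(\theta_t\cdot dW_t+\int_E\zeta_t\ell(e)\,\tilde\mu(dt,de)\Big),\qquad\Theta_0=1,$$

with predictable $|\theta_t|\le\iota\rho_1$ and $0\le\zeta_t\le\rho_2$. Under $Q$, $W$ has drift $\theta$ and $\mu$ has compensator $(1+\zeta_t\ell)\lambda(de)dt$.

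For $0<s\le1$ and $0\le x\le L\rho_2$, comparing second derivatives gives

$$(1+x)^{1+s}-1-(1+s)x\le s(1+s)(1+L\rho_2)^s\big[(1+x)\log(1+x)-x\big].$$

Hence, by Itô's formula,

$$\Theta_t^{1+s}\exp\big\{-ts(1+s)(1+L\rho_2)^s\,[\iota I_1(\rho_1)+I_2(\rho_2)]\big\}\quad\text{is a supermartingale.}\tag{2.4}$$

**Lemma 2.2 (Linearization).** *Let $g\in\mathcal G_\iota$. Let $Y$ be a subsolution and $Y'$ a solution on a common time interval. If $e_*=\iota\varpi^*(\rho_1)+\varpi^*(\rho_2)$ is finite, there is a $(\rho_1,\rho_2)$-tilt $Q$ under which $(Y_t-Y'_t)^++e_*t$ is a submartingale. In particular, if $Y\le Y'$ at the terminal time, then $Y\le Y'$ throughout.*

*Proof.* Denote differences by hats. Take $\theta=\iota\rho_1\hat Z/|\hat Z|$, with $0/0=0$, and $\zeta=\rho_2\mathbf 1_{\{\hat k>0\}}$. On $\{\hat Y>0\}$,

$$G_t-g(t,Y'_t,Z'_t,k'_t)\le\iota\varpi(|\hat Z_t|)+\varpi(\hat k_t^+)\le\theta_t\cdot\hat Z_t+\zeta_t\hat k_t+e_*.$$

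Apply Tanaka's formula to $\hat Y^+$ and write the stochastic integrals under $Q$. They are true $Q$-martingales by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, since $\Theta_T\in L^2$. This proves the first claim. For the second, let $\rho_1,\rho_2\to\infty$. ∎

All our examples use the generator

$$g_*(z,k)=\iota\varpi(|z|)+\varpi(k^+),$$

which belongs to $\mathcal G_\iota$ because $\varpi$ is subadditive. Let $\mathcal E_{t',t''}[\xi]$ be the value at $t'$ of the solution with generator $g_*$ and terminal value $\xi$ at $t''$. By comparison and uniqueness, these operators are monotone and time-consistent, and $\mathcal E_{t',t''}[0]=0$. They commute with adding an $\mathcal F_{t'}$-measurable variable and with pasting along a finite $\mathcal F_{t'}$-measurable partition. In particular they are contractions for the supremum norm.

## 3. The optimal modulus of stability

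Fix $2\le p<\infty$. Let $S_p(\delta)$ be the supremum of $|Y_0-Y'_0|$ over solutions with a common generator $g\in\mathcal G_\iota$ and terminal values $\xi,\xi'\in L^p$ satisfying $\|\xi-\xi'\|_p\le\delta$. Define

$$\Sigma(H)=\min\big\{\iota\varpi^*(\rho_1)+\varpi^*(\rho_2):\ \rho_1,\rho_2\ge0,\ \iota I_1(\rho_1)+I_2(\rho_2)\le H\big\}.$$

When $\iota=0$, the terms in $\rho_1$ are omitted.

**Theorem 3.1 (Optimal stability).** *Let $0<\eta<1$ and $H=\frac pT\log\frac1\delta$. There is $c>0$, depending also on $p$ and $\eta$, such that for all sufficiently small $\delta$,*

$$T\,\Sigma(H)\le S_p(\delta)\le T\,\Sigma\big((1-\eta)H\big)+e^{-cH/\log H}.$$

*Proof.* We first prove the lower bound. For $m>0$ and $j=1,2$, the strictly convex coercive function $\varpi^*+mI_j$ has a unique minimizer $\rho_j=\rho_j(m)$. It is continuous in $m$. It tends to infinity as $m\downarrow0$, because $\varpi^*$ is positive and vanishes at infinity. For large $H$ we can therefore choose $m$ with

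$$m^p\,\Gamma(p+1)\le1,\qquad \iota I_1(\rho_1)+I_2(\rho_2)=H.$$

Set $r_j=mI_j'(\rho_j)$. By the first-order condition, $\rho_j$ also minimizes $\rho\mapsto\varpi^*(\rho)+r_j\rho$. That minimum equals $\varpi(r_j)$ by concavity. Thus

$$\varpi(r_j)-\rho_jr_j=\varpi^*(\rho_j).$$

Let $\Theta$ be the density of the constant tilt $\theta=(\iota\rho_1,0,\dots,0)$, $\zeta=\rho_2$. Since $I_2'(\rho)=\int\ell\log(1+\rho\ell)\,d\lambda$, the variable $\xi_0=m(\log\Theta_T-TH)$ equals

$$\iota r_1W^1_T+m\int_0^T\!\!\int_E\log(1+\rho_2\ell)\,\tilde\mu(dt,de)-T(\iota\rho_1r_1+\rho_2r_2).$$

The solution with data $(\xi_0,g_*)$ therefore has constant integrands, with $|Z|=\iota r_1$ and $k=r_2$. By comparison,

$$\mathcal E_{0,T}[\xi_0^+]\ge\mathcal E_{0,T}[\xi_0]=T\big(\iota\varpi^*(\rho_1)+\varpi^*(\rho_2)\big)\ge T\Sigma(H).$$

Markov's inequality gives $\mathbb P(\log\Theta_T>TH+y)\le e^{-TH-y}$. Hence

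$$\mathbb E(\xi_0^+)^p\le m^p\,\Gamma(p+1)e^{-TH}\le\delta^p.$$

The pair $\xi=\xi_0^+$, $\xi'=0$ proves the lower bound.

For the upper bound, let $(\rho_1,\rho_2)$ attain $\Sigma((1-\eta)H)$. Convexity of $I_2$ gives $\rho_2\le CH$. Let $Q=\Theta_T\mathbb P$ be the tilt given by Lemma 2.2 for $\hat Y=Y-Y'$, and set

$$\tau=\inf\{t:\Theta_t>e^{(1-\eta/2)TH}\}\wedge T,\qquad \Pi=\mathbb E\big[|\xi-\xi'|^p\mid\mathcal F_\tau\big].$$

Apply Lemma 2.2 a second time, between $\tau$ and $T$, with parameters independent of $\delta$. With Cauchy–Schwarz and (2.4) for $s=1$, this gives $\hat Y_\tau^+\le C\mathbf 1_{\{\tau<T\}}+C\Pi^{1/p}$. Consequently

$$\hat Y_0^+\le T\Sigma((1-\eta)H)+C\,Q(\tau<T)+C\big(\mathbb E[\Theta_\tau\Pi]\big)^{1/p}.$$

A jump multiplies $\Theta$ by at most $1+L\rho_2$, and $\mathbb E\Pi\le e^{-TH}$. Hence $\mathbb E[\Theta_\tau\Pi]\le CHe^{-\eta TH/2}$.

Now take $s=\eta/(8\log H)$. For large $H$ we have $(1+s)(1+L\rho_2)^s\le e^{\eta/4}$. Also $e^{\eta/4}(1-\eta)\le1-3\eta/4$. By (2.4),

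$$Q(\tau<T)\le e^{-s(1-\eta/2)TH}\,\mathbb E\Theta_\tau^{1+s}\le e^{-s\eta TH/4}.$$

These estimates bound $\hat Y_0^+$ as required. Exchanging $Y$ and $Y'$ completes the proof. ∎

**Corollary 3.2 (Hölder generators).** *Let $\varpi(r)=r^\beta$ with $0<\beta<1$, and let $H=\frac pT\log\frac1\delta$. As $\delta\downarrow0$,*

$$S_p(\delta)\sim T(1-\beta)\Big(\frac{\beta}{\rho_\delta}\Big)^{\beta/(1-\beta)},\qquad\rho_\delta=\begin{cases}\sqrt{2H},&\iota=1,\\ I_2^{-1}(H),&\iota=0.\end{cases}$$

*Proof.* Here $\varpi^*(\rho)=(1-\beta)(\beta/\rho)^{\beta/(1-\beta)}$. If $\iota=0$, then $\Sigma=\varpi^*\circ I_2^{-1}$, and $I_2^{-1}((1-\eta)H)\ge(1-\eta)I_2^{-1}(H)$ by concavity.

If $\iota=1$, dominated convergence gives $I_2(\rho)=o(\rho^2)$. An arbitrarily small fraction of $H$ then allows $\rho_2/\sqrt H\to\infty$, so $\Sigma(H)\sim\varpi^*(\sqrt{2H})$.

In both cases $e^{-cH/\log H}$ is negligible. Let $\delta\downarrow0$ and then $\eta\downarrow0$. ∎

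For $\lambda(de)=|e|^{-1-\alpha}de$ with $1<\alpha<2$ and $\ell=1\wedge|e|$, we have $I_2(\rho)\asymp\rho^\alpha$. If $\int\ell\,d\lambda<\infty$, then $I_2(\rho)\sim\rho\log\rho\int\ell\,d\lambda$. This gives the middle column of the table.

## 4. Upper bounds for the complexity

A *problem* $\mathsf P$ in dimension $n$ consists of a point $x_0$ with $|x_0|\le1$, a compact control set $U$, and coefficients $b,\sigma,\gamma,f$ satisfying [1, Assumption 2.1], normalized as follows.

- The coefficients $b,\sigma,\gamma$ are continuous in $t$.
- The functions $b,\sigma$ are $L$-Lipschitz in $(x,v)$ and bounded by $L(1+|x|)$, in Euclidean and Frobenius norms. The same holds for $\gamma$ with $L(1\wedge|e|)$ in place of $L$.
- The running cost $f$ is nonincreasing in $y$, nondecreasing in $k$, and satisfies (2.1).

For a predictable $U$-valued control $v$, let

$$dX_t=b(t,X_t,v_t)\,dt+\sigma(t,X_t,v_t)\,dW_t+\int_E\gamma(t,X_{t-},v_t,e)\,\tilde\mu(dt,de),\qquad X_0=x_0.$$

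Let $Y^{v,h}$ solve (2.2) with terminal value $h(X_T)$ and generator $f(t,X_t,\cdot,\cdot,\cdot,v_t)\in\mathcal G_\iota$. The quantity to be computed is $J(h)=\sup_vY_0^{v,h}$. By [1, Theorem 4.9] the value function is a viscosity solution of (1.1), and $J(h)$ is its value at $(0,x_0)$.

Let $\mathcal H_n$ be the set of 1-Lipschitz functions $h:\mathbb R^n\to[0,1]$. An algorithm knows $\mathsf P$, may use randomness and unlimited computation, and evaluates $h$ at adaptively chosen points. Let $N(\varepsilon,\mathsf P)$ be the least $N$ for which some algorithm with at most $N$ evaluations returns $\hat J$ satisfying

$$\operatorname{Prob}\big(|\hat J-J(h)|\le\varepsilon\big)\ge\tfrac23\qquad\text{for every }h\in\mathcal H_n.$$

Set $N_n(\varepsilon)=\sup_{\mathsf P}N(\varepsilon,\mathsf P)$.

**Theorem 4.1 (General upper bound).** *For small $\varepsilon$ and all $n\ge1$,*

$$\log N_n(\varepsilon)\le Cn\Big(\varrho(c\varepsilon)+\log\frac1\varepsilon\Big).$$

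*Proof.* Let $\rho=\varrho(\varepsilon/8T)\ge1$. By Lemma 2.2 and (2.3),

$$|J(h)-J(h')|\le\frac\varepsilon4+\sup_{v,Q}\mathbb E^Q|h-h'|(X_T),$$

where $Q$ ranges over the $(\rho,\rho)$-tilts. Under such a tilt the drift of $1+|X|^2$ is

$$2X\cdot(b+\sigma\theta)+|\sigma|^2+\int_E\big[(1+\zeta\ell)|\gamma|^2+2\zeta\ell\,X\cdot\gamma\big]d\lambda\le C\rho\,(1+|X|^2).$$

Thus $\mathbb E^Q|X_T|^2\le2e^{C\rho}$. After enlarging $C$, we get $Q(|X_T|>R)\le\varepsilon/4$ for $R=e^{C\rho}/\varepsilon$.

Evaluate $h$ on an $(\varepsilon/4)$-net of the ball of radius $R$ with at most $(1+8R/\varepsilon)^n$ points. Return $J(h')$, where $h'\in\mathcal H_n$ interpolates the observed values. On the ball $|h-h'|\le\varepsilon/2$, so the total error is at most $\varepsilon$. ∎

For an integrable weight, the factor $n$ can be removed on a subclass that contains the hard problems of Section 5.

**Theorem 4.2 (Integrable weights).** *Suppose that $\iota=0$ and $l=\int\ell\,d\lambda<\infty$. Let $\mathsf P$ be a problem in any dimension, without control, with $f=f(k)$. Then, for small $\varepsilon$,*

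$$\log N(\varepsilon,\mathsf P)\le C\Big(\varrho(c\varepsilon)+\log\frac1\varepsilon\Big).$$

*Proof.* Subtracting $Tf(0)$ from $J$, we may assume $f(0)=0$. Let $\rho=\varrho(\varepsilon/2T)$ and $f_\rho(k)=\inf_{k'}\{f(k')+\rho|k-k'|\}$. Then $f_\rho$ is $\rho$-Lipschitz, belongs to $\mathcal G_0$, and satisfies $0\le f-f_\rho\le\varepsilon/2T$. By comparison, replacing $f$ by $f_\rho$ changes $J(h)$ by at most $\varepsilon/2$.

Since $\mathcal C$ is bounded on bounded continuous functions, the contraction principle gives a bounded continuous solution of

$$u(t,x)=\mathbb E\Big[h(X_T^{t,x})+\int_t^Tf_\rho\big(\mathcal Cu(s,X_s^{t,x})\big)ds\Big].$$

The process $u(t,X_t)+\int_0^tf_\rho(\mathcal Cu(s,X_s))\,ds$ is a martingale. Its jumps identify its Poisson integrand as $u(t,X_{t-}+\gamma)-u(t,X_{t-})$. Hence $u(t,X_t)$ solves the BSDE with generator $f_\rho$. The same holds from any starting point, and comparison gives $|u|\le1$.

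Put $\mathbf u=(u,\mathcal Cu/l)$ and $F(y_1,y_2)=y_1+f_\rho(ly_2)/(\rho l)$. Given $(t,x)$, draw one sample as follows.

1. With probability $\frac12$, set $x'=x$ and $w=(2,-2)$. Otherwise draw $e$ from $\ell\lambda/l$, and set $x'=x+\gamma(t,x,e)$ and $w=(0,2)$.
2. Draw $X=X^{t,x'}$ and an independent $\tau$ such that $\tau-t$ is exponential with rate $\rho l$.

For an $\mathbb R^2$-valued field $V$ define

$$\Psi[V](t,x)=w\big(h(X_T)\mathbf 1_{\{\tau\ge T\}}+F(V(\tau,X_\tau))\mathbf 1_{\{\tau<T\}}\big).$$

Discounting the equation for $u$ at rate $\rho l$ shows that $\mathbb E\Psi[\mathbf u]=\mathbf u$.

Let $\|V\|=\sup_{t,x}e^{-1600\rho l(T-t)}(\mathbb E|V(t,x)|^2)^{1/2}$. We have $|w|\le2\sqrt2$ and $\operatorname{Lip}F\le\sqrt2$. For random fields $V,V'$ independent of the sample, it follows that

$$\|\Psi[V]-\Psi[V']\|\le\frac4{\sqrt{3201}}\|V-V'\|\le\frac1{14}\|V-V'\|,\qquad\|\Psi[0]\|\le3.$$

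Let $\operatorname{Av}_m$ denote an average of $m$ independent copies. Set $V_0=0$ and

$$V_j=\operatorname{Av}_{9^j}\Psi[0]+\sum_{i=1}^{j-1}\operatorname{Av}_{9^{j-i}}\big(\Psi[V_i]-\Psi[V_{i-1}]\big).$$

The two terms of each difference share one sample and use fresh copies of $V_i$ and $V_{i-1}$. The expectations telescope to $\mathbb EV_j=\mathbb E\Psi[V_{j-1}]$. Separating bias and variance, the errors $e_j=\|V_j-\mathbf u\|$ satisfy

$$e_j\le\frac{e_{j-1}}{14}+3^{1-j}+\frac1{14}\sum_{i=1}^{j-1}3^{i-j}(e_i+e_{i-1}).$$

Induction gives $e_j\le6\cdot2^{-j}$.

The number $n_j$ of samples used for one value of $V_j$ satisfies $n_j\le9^j+\sum_{i=1}^{j-1}9^{j-i}(1+n_i+n_{i-1})$, so $n_j\le45^j$. For some $j\le C(\rho+\log\frac1\varepsilon)$, the root mean square error at $(0,x_0)$ is at most $\varepsilon/4$. Chebyshev's inequality finishes the proof. ∎

## 5. Lower bounds for the complexity

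In this section there is no control and $f=g_*$. Thus $J(h)=\mathcal E_{0,T}[h(X_T)]$ and $J(0)=0$.

**Lemma 5.1 (Hidden payoffs).** *Let $(h_\nu)$ be a finite family in $\mathcal H_n$ with $J(h_\nu)>2\varepsilon$ for every $\nu$. Suppose that, for each $x$, the proportion of indices with $h_\nu(x)\ne0$ is at most $p_*$. Then $N(\varepsilon,\mathsf P)\ge1/(3p_*)$.*

*Proof.* Choose $\nu$ uniformly, and run an algorithm with $N$ evaluations on $0$ and on $h_\nu$ with the same random seed. The points evaluated in the first run are independent of $\nu$. With probability at least $1-Np_*$, the function $h_\nu$ vanishes at all of them. The two runs then have the same output, so one of them errs by more than $\varepsilon$. Hence $1-Np_*\le2/3$. ∎

An *elementary variable* on $[t',t'']$ is a random variable

$$\Delta=\int_{t'}^{t''}a(t)\,dW^1_t+\int_{t'}^{t''}\!\!\int_E\varphi(t,e)\,\tilde\mu(dt,de).$$

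Here $a\ge0$ and $\varphi\ge0$ are deterministic and continuous in $t$, $\varphi$ is bounded by a multiple of $\ell$, and $a=0$ if $\iota=0$. We call $\Delta$ *$(\kappa,R,\varsigma)$-steerable* if

$$\mathcal E_{t',t''}[\Phi(\Delta)]\ge\max_{[0,R]}\Phi-\varsigma\operatorname{Lip}\Phi\qquad\text{whenever }\operatorname{Lip}\Phi\le\kappa.$$

This property persists when $\kappa$ or $R$ decreases or $\varsigma$ increases.

**Lemma 5.2 (Steering).** *Let $\rho=\varrho(\eta)$ and $\psi(t)=a(t)+\int_E\varphi(t,e)\ell(e)\lambda(de)$. Then $\Delta$ is $(\kappa,R,\varsigma)$-steerable with*

$$\kappa=\frac{\eta}{\rho\max\psi},\qquad R=\rho\int_{t'}^{t''}\psi\,dt,\qquad\varsigma^2=\int_{t'}^{t''}\Big(a^2+\int_E\varphi^2(1+\rho\ell)\,d\lambda\Big)dt.$$

*Proof.* By mollification and contraction in the supremum norm, we may assume that $\Phi$ is smooth with bounded derivatives. Fix $\zeta\in[0,\rho]$, and let $Q$ be the constant tilt with this $\zeta$ and $\theta=(\iota\zeta,0,\dots,0)$. Let $\Delta_t$ be the integrals defining $\Delta$, stopped at $t$, and put

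$$w(t,y)=\mathbb E^Q\Phi(y+\Delta-\Delta_t).$$

Then $|w_y|\le\kappa$, and $Y_t=w(t,\Delta_t)$ is a $Q$-martingale. By Itô's formula it satisfies (2.2) with

$$Z=(aw_y,0,\dots,0),\qquad K=w(t,\Delta_{t-}+\varphi)-w(t,\Delta_{t-}),$$

and with $dt$-term $G=\zeta(aw_y+k)$.

Both $\rho|Z|$ and $\rho|k|$ are at most $\rho\kappa\psi\le\eta$. So (2.3) gives $G\le g_*(Z,k)$, and comparison yields $\mathcal E_{t',t''}[\Phi(\Delta)]\ge\mathbb E^Q\Phi(\Delta)$. Under $Q$, the variable $\Delta$ has mean $\zeta\int\psi$ and variance at most $\varsigma^2$. Therefore

$$\mathbb E^Q\Phi(\Delta)\ge\Phi\Big(\zeta\int\psi\Big)-\varsigma\operatorname{Lip}\Phi.$$

Maximize over $\zeta$. ∎

**Lemma 5.3 (Digit patterns).** *Let $B=64$ and $0<\varepsilon\le1/10$. Let $m\le n$ and $q$ be positive integers, and put $M=mq$. Let*

$$\Delta_0,\ \Delta_{11},\dots,\Delta_{1q},\ \dots,\ \Delta_{m1},\dots,\Delta_{mq}$$

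*be elementary variables on consecutive intervals that partition $[0,T]$. Suppose that, for constants $y_0$ and $R_0\ge2q\log B+y_0+1$ with $R_0>0$:*

1. *$\log X_T^i=\Delta_0-y_0+\sum_{j=1}^qB^{-q-j}\Delta_{ij}$ for $1\le i\le m$;*
2. *$\Delta_0$ is $(20\varepsilon/R_0,\,2R_0,\,R_0/16)$-steerable;*
3. *each $\Delta_{ij}$ is $(20\varepsilon/M,\,2\pi,\,1/8)$-steerable.*

*Then $N(\varepsilon,\mathsf P)\ge\frac13e^{M/128}$.*

*Proof.* For $\nu\in\{-1,1\}^{m\times q}$ set

$$F_\nu(x)=\frac1M\sum_{i,j}\nu_{ij}\cos\big(B^{q+j}\log(x_i\vee B^{2q})\big),\qquad h_\nu=10\varepsilon\Big(F_\nu-\frac18\Big)^+.$$

Each cosine is 1-Lipschitz in $x$, so $h_\nu\in\mathcal H_n$. For fixed $x$, Hoeffding's inequality shows that $h_\nu(x)\ne0$ for a proportion at most $e^{-M/128}$ of the indices. By Lemma 5.1 it remains to prove $J(h_\nu)>2\varepsilon$.

We first bound $F_\nu(X_T)$ below by a sum with one term for each time interval. Removing the cutoff $B^{2q}$ in coordinate $i$ changes $F_\nu(X_T)$ by at most $\frac{2q}M\mathbf 1_{\{X_T^i<B^{2q}\}}$. By condition 1 and the choice of $R_0$,

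$$\mathbf 1_{\{X_T^i<B^{2q}\}}\le\frac{(2R_0-\Delta_0)^+}{R_0}+\sum_jB^{-q-j}|\Delta_{ij}|.$$

Moreover,

$$B^{q+j}\log X_T^i=\vartheta_{ij}+\Delta_{ij}+\sum_{j'>j}B^{j-j'}\Delta_{ij'},$$

where $\vartheta_{ij}$ is known at the left endpoint of the interval of $\Delta_{ij}$. Since $\frac1{B-1}+2qB^{-q-1}\le\frac1{32}$, we obtain

$$F_\nu(X_T)\ge-\frac2{R_0}(2R_0-\Delta_0)^++\frac1M\sum_{i,j}\Big(\nu_{ij}\cos(\vartheta_{ij}+\Delta_{ij})-\frac{|\Delta_{ij}|}{32}\Big).\tag{5.1}$$

Let $[t',t'']$ be the interval of $\Delta_{ij}$. For deterministic $\vartheta$ there is $y\in[0,2\pi]$ with $\nu_{ij}\cos(\vartheta+y)=1$. Condition 3 gives

$$\mathcal E_{t',t''}\Big[\frac{10\varepsilon}M\Big(\nu_{ij}\cos(\vartheta+\Delta_{ij})-\frac{|\Delta_{ij}|}{32}\Big)\Big]\ge\frac{10\varepsilon}M\Big(1-\frac\pi{16}-\frac{33}{256}\Big)\ge\frac{5\varepsilon}M.$$

The same bound holds for $\vartheta=\vartheta_{ij}$. Indeed, approximate $\vartheta_{ij}$ modulo $2\pi$ uniformly by finite-valued $\mathcal F_{t'}$-measurable variables, and use pasting and contraction.

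By condition 2, the nonlinear expectation of $-\frac{20\varepsilon}{R_0}(2R_0-\Delta_0)^+$ over the first interval is at least $-10\varepsilon/8$.

Now use (5.1) and work backwards through the intervals. At each step the earlier summands are known at the left endpoint and can be taken outside. This yields

$$J(h_\nu)\ge10\varepsilon\Big(\frac12-\frac18-\frac18\Big)>2\varepsilon.\qquad∎$$

**Theorem 5.4 (General lower bound).** *For small $\varepsilon$ and all $n\ge1$,*

$$\log N_n(\varepsilon)\ge c\min\{n\rho,\Lambda(\rho)\},\qquad\rho=\varrho(160\pi\varepsilon/T).$$

*The bound holds for an uncontrolled problem with $f=g_*$ and with $b,\sigma,\gamma$ linear in $x$ and smooth in $t$. This problem depends on $\varepsilon$.*

*Proof.* We first describe the dynamics. Suppose that $0\le a_i(t)\le a_0$ and $0\le\varphi_i(t,e)\le a_0\ell(e)$ are smooth in $t$. Use only the noise $W^1$ and $\mu$, and take

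$$\sigma^i=a_ix_i,\qquad\gamma^i=(e^{\varphi_i}-1)x_i,\qquad b^i=\Big(\frac{a_i^2}2+\int_E(e^{\varphi_i}-1-\varphi_i)\,d\lambda\Big)x_i.$$

For a positive initial coordinate this gives

$$d\log X^i=a_i\,dW^1+\int_E\varphi_i\,\tilde\mu(dt,de).$$

The coefficients are diagonal. We can therefore fix $a_0>0$, independent of $n$, so that they satisfy the bounds of Section 4.

The ratio $\Lambda(\rho)/\rho$ is positive, nondecreasing and at most $C\rho$. Set

$$m=\min\{n,\lceil\Lambda(\rho)/\rho\rceil\},\qquad q=\lfloor c_1\rho\rfloor,\qquad M=mq,$$

where $c_1$ will be small. Then $M\le Cc_1\Lambda(\rho)$. Start the first $m$ coordinates at $1/m$, so that $y_0=\log m$, and keep the others at zero. Put $\eta=160\pi\varepsilon/T$, and fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi=\frac12$.

On $[0,T/2]$, define $\Delta_0$ by

$$a=\iota a_0\chi(2t/T),\qquad\varphi=a_0\chi(2t/T)\ell,$$

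and use these coefficients in all $m$ coordinates. Put $R_0=\rho a_0T(\iota+\int\ell^2d\lambda)/8$. Lemma 5.2 gives

$$\kappa=\frac{\eta T}{8R_0}\ge\frac{20\varepsilon}{R_0},\qquad R=2R_0,\qquad\varsigma\le C\sqrt\rho.$$

So condition 2 of Lemma 5.3 holds for small $\varepsilon$. If $c_1$ is small enough, also $R_0\ge2q\log B+\log m+1$.

Divide $[T/2,T]$ into $M$ equal intervals, labelled lexicographically by $(i,j)$. Let $\chi_{ij}$ be $\chi$ rescaled to the interval $(i,j)$. Define $\Delta_{ij}$ by

$$a=\iota A\rho\,\chi_{ij},\qquad\varphi=A\min\{1,\rho\ell\}\,\chi_{ij},\qquad A=\frac{8\pi M}{T\Lambda(\rho)}.$$

Then $\rho\psi=A\Lambda(\rho)\chi_{ij}$. Since $\min\{1,x\}^2(1+x)\le2\min\{x,x^2\}$, Lemma 5.2 gives

$$\kappa\ge\frac{\eta T}{8\pi M}=\frac{20\varepsilon}M,\qquad R=2\pi,\qquad\varsigma^2\le4\pi A\le Cc_1.$$

Condition 3 follows when $c_1$ is small.

On the interval $(i,j)$ let only coordinate $i$ move, with the coefficients of $\Delta_{ij}$ multiplied by $B^{-q-j}$. They are admissible because $A\rho B^{-q}\le a_0$ for small $\varepsilon$. Condition 1 holds by construction. Finally $M\ge c\min\{n\rho,\Lambda(\rho)\}$, and Lemma 5.3 applies. ∎

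**Corollary 5.5 (Sharp order and the polynomial case).**

1. *For any fixed $n\ge1$, $N_n(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\downarrow0$ if and only if $\varpi(r)=O(r\log\frac1r)$ as $r\downarrow0$.*
2. *Let $\varpi(r)=r^\beta$ and $\rho=\varepsilon^{-(1-\beta)/\beta}$. For small $\varepsilon$, uniformly in $1\le n\le\lceil\Lambda(\rho)/\rho\rceil$,*
$$\log N_n(\varepsilon)\asymp n\,\varepsilon^{-(1-\beta)/\beta}.$$

*Proof.* Since $\Lambda(\rho)\ge c\rho$ for $\rho\ge1$, Theorems 4.1 and 5.4 show that polynomial growth is equivalent to $\varrho(\eta)=O(\log\frac1\eta)$. With $\eta=\varpi(r)$, this reads

$$\frac{\varpi(r)}r=O\Big(\log\frac1{\varpi(r)}\Big).$$

It implies the stated condition because $\varpi(r)\ge r$ near zero. Conversely, the stated condition gives $\varpi(r)\le\sqrt r$ near zero, and hence the displayed bound.

For the second assertion, note that $\varrho(\eta)=\eta^{-(1-\beta)/\beta}$ and that $s^2\Lambda(\rho)\le\Lambda(s\rho)\le s\Lambda(\rho)$ for $0<s\le1$. The two theorems then give matching bounds. ∎

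When $\iota=0$, we have $\Lambda(\rho)\asymp\rho^\alpha$ in the stable example and $\Lambda(\rho)\asymp\rho$ for integrable $\ell$. When $\iota=1$, we have $\Lambda(\rho)\asymp\rho^2$. This gives the last column of the table.

We finish with two equations that do not depend on $\varepsilon$. Neither has jumps, so by [1, Theorem 5.4] the value function is in each case the unique bounded viscosity solution. The number $N(\varepsilon,\mathsf P)$ is defined as before, although the second equation does not satisfy the coefficient bounds of Section 4 uniformly in $n$.

**Theorem 5.6 (Fixed equations).**

1. *Let $0<\beta<1$ and $a(t)=\exp(-(T-t)^{-2/\beta})$, with $a(T)=0$. For the value $u(0,1)$ of the one-dimensional equation*
$$\partial_tu+\tfrac12a(t)^2x^2u_{xx}+|a(t)\,x\,u_x|^\beta=0,\qquad u(T,\cdot)=h,$$
*we have $\log N(\varepsilon,\mathsf P)\asymp\varepsilon^{-(1-\beta)/\beta}$ as $\varepsilon\downarrow0$.*
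2. *For the value $u(0,0)$ of $\partial_tu+\frac12\Delta u+\varpi(|Du|)=0$ in $\mathbb R^n$, and for small $\varepsilon$,*
$$N(\varepsilon,\mathsf P)\ge\tfrac13\exp\big(c\min\{n,\varrho(C\varepsilon)^2\}\big).$$

*Proof.* (1) The upper bound is Theorem 4.1. For the lower bound, take $\iota=1$ and $\varpi(r)=r^\beta$, so that $\varrho(\eta)=\eta^{-1/\bar\beta}$ with $\bar\beta=\beta/(1-\beta)$. With $V(t)=\int_t^Ta^2$ we have

$$\log X_T=\int_0^Ta\,dW-\frac{V(0)}2.$$

Put $A_0=\int_0^{T/2}a$, $\rho=\varrho(40\varepsilon/A_0)$, $R_0=\rho A_0/2$ and $q=\lfloor c_1\rho\rfloor$. Choose $c_1$ so that $R_0\ge2q\log B+V(0)/2+1$ for small $\varepsilon$. Then $\varepsilon\asymp q^{-\bar\beta}$.

Define $t_j$ by $V(t_j)=B^{-2(q+j+2)}$ for $0\le j<q$, and let $t_q=T$. For small $\varepsilon$ we have $t_0\ge T/2$. Set

$$\Delta_0=\int_0^{t_0}a\,dW,\qquad\Delta_{1j}=B^{q+j}\int_{t_{j-1}}^{t_j}a\,dW.$$

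Condition 1 of Lemma 5.3 holds with $m=1$. Since $a\le1$, Lemma 5.2 gives $\kappa\ge20\varepsilon/R_0$, $R\ge2R_0$ and $\varsigma\le\sqrt T$ for $\Delta_0$. So condition 2 holds for small $\varepsilon$.

The variance of $\Delta_{1j}$ lies between $B^{-2}/2$ and $B^{-2}$. By l'Hôpital's rule, $a(t)^2/V(t)\le C(T-t)^{-1-2/\beta}$ near $T$. From $V\le Ta^2$ we get $(T-t_{j-1})^{-2/\beta}\le Cq$. As $a$ is decreasing, the integrand of $\Delta_{1j}$ is therefore at most

$$B^{q+j}a(t_{j-1})=\frac{a(t_{j-1})}{B\sqrt{V(t_{j-1})}}\le Cq^{(2+\beta)/4}=:\bar a.$$

Its time integral is consequently at least $B^{-2}/(2\bar a)$. Apply Lemma 5.2 with $\rho'=4\pi B^2\bar a$ and $\eta'=(\rho')^{-\bar\beta}$. We obtain $R\ge2\pi$, $\varsigma\le1/B$ and

$$\kappa\ge c\,\bar a^{-\bar\beta-2}\ge c\,q^{-(1-\beta^2/4)/(1-\beta)}.$$

For large $q$ this exceeds $20\varepsilon/q\asymp q^{-1/(1-\beta)}$. Condition 3 follows, and Lemma 5.3 gives $N(\varepsilon,\mathsf P)\ge\frac13e^{q/128}$.

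(2) Let $A=e^{-T/2}\sin1$, $\eta=5\varepsilon/(TA)$, $\rho=\varrho(\eta)$ and $m=\min\{n,\lfloor T^2\rho^2\rfloor\}$. For $\nu\in\{-1,1\}^m$, extended by zeros to $\mathbb R^n$, set

$$w_\nu(t,x)=\frac{T\eta}m\,e^{-(T-t)/2}\sum_{i=1}^m\sin\Big(\nu_ix_i+1-\frac tT\Big).$$

By (2.3),

$$-\partial_tw_\nu-\tfrac12\Delta w_\nu=\frac{\nu\cdot Dw_\nu}T\le\min\{\eta,\rho|Dw_\nu|\}\le\varpi(|Dw_\nu|).$$

Thus $w_\nu(t,W_t)$ is a subsolution, with initial value $T\eta A=5\varepsilon$. The function $h_\nu=(w_\nu(T,\cdot)-5\varepsilon/2)^+$ lies in $\mathcal H_n$ for small $\varepsilon$, and comparison gives $J(h_\nu)\ge5\varepsilon/2$.

Finally, $h_\nu(x)\ne0$ requires $\frac1m\sum_i\nu_i\sin x_i>A/2$. By Hoeffding's inequality this holds for a proportion at most $e^{-mA^2/8}$ of the indices. Lemma 5.1 completes the proof. ∎

**Remark 5.7.** Theorem 4.1 counts evaluations of $h$ only and is not a bound on arithmetic cost. For $n$ much larger than $\Lambda(\rho)/\rho$, we match the lower bound only in the setting of Theorem 4.2. When $\iota=0$, the problems in Theorem 5.4 have jump amplitudes of linear growth. They satisfy the standing assumptions of [1], but not the additional boundedness condition (A8) used there for uniqueness of viscosity solutions.
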